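# On the Collapse of the Tensor Order Hierarchy in Geometric Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant Graph Neural Networks (GNNs) exchange spherical tensors up to some order $L$, and raising $L$ is a standard way to gain expressive power. We prove that in three dimensions this hierarchy collapses at $L=3$. The result covers all structures, finite or infinite, whose atoms are separated and nowhere locally collinear, including exactly symmetric ones.
(1) Every equivariant GNN, of any tensor order and body order, is reproduced *exactly* by one of the same depth whose features have order at most three.
(2) The emulation is smooth. It enlarges the cutoff by an additive constant, and multiplies width and cost by a factor independent of the original order, the depth and the system size.
(3) Order three is optimal: at every cutoff, two crystals defeat all networks of order two.
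(4) Order three reproduces the Geometric Weisfeiler-Leman test iteration by iteration, with features of polynomial size.

## 1 Introduction

Models of molecules and materials usually pass messages between atoms within a radial cutoff. Invariant models pass scalars, while equivariant models also pass vectors or higher order tensors (Thomas et al., 2018; Batatia et al., 2022). Joshi et al. (2023) bounded all of these by the Geometric Weisfeiler-Leman (GWL) test, and singled out depth, body order and tensor order as the axes of expressivity. In their experiments, resolving the orientation of an $n$-fold symmetric structure took order $n$. They left open how to attain the power of GWL with ordinary tensor features.

Later work has studied which inputs a class of models can *separate*. Vector features separate generic sparse graphs (Sverdlov & Dym, 2025) and all fully connected point clouds (Dym et al., 2026). For local models, Hordan et al. (2026) obtain completeness at an order quadratic in the number of neighbours, on clouds without repeated congruent tetrahedra. These results do not cover local models on crystals. Nor does separation say how much depth or width is needed to compute a given function. Two questions remain: (1) Does some fixed tensor order compute everything that higher orders compute? (2) If so, at what cost?

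**Contributions.** We answer both questions in the framework of Joshi et al., where a layer may be any equivariant function of a neighbourhood.

- In Section 3, we compress tensor fields of any order to order three, locally and without loss. This gives an exact layer-by-layer emulation of every equivariant GNN.
- In Section 4, we show that the emulation does not degrade with depth, and give conditions on site symmetry under which orders zero, one or two suffice.
- In Section 5, we show that order two fails in general, and that our geometric hypothesis cannot be dropped.
- In Section 6, we realise GWL, and every function of a $t$-hop neighbourhood, with $t$ layers of order three.

## 2 Background

**Tensor Order.** The irreducible representations of $SO(3)$ are the spaces $V_l$ of dimension $2l+1$. Each extends to $O(3)$ with either parity. A *feature space* $W$ is a finite-dimensional orthogonal representation of $O(3)$, and its *order* is the largest $l$ occurring in it. We allow both parities. The results also hold for $SO(3)$, by discarding reflections throughout.

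**Geometric GNNs.** A *structure* is a locally finite set $X\subset\mathbb R^3$ of atoms with scalar labels in $\mathbb R^f$. A *layer with cutoff $r$* maps a field $(h_x)_{x\in X}$ to
$$h'_x=\mathrm{Layer}\big(\{\!\{(y-x,\,h_y): y\in X,\ |y-x|\le r\}\!\}\big),$$
where Layer is $O(3)$-equivariant. A *network* is a composition of layers, starting from the labels. Its order and *width* are the largest order and dimension of its feature spaces. Thus order refers to what nodes store and exchange, and does not restrict the arithmetic inside a layer.

**Regular Structures.** We call $X$ *$(\delta,\rho)$-regular* if:

1. distinct atoms are at least $\delta$ apart; and
2. every atom $z$ has atoms $a,b$ within distance $\rho$ such that $a\neq z$ and $b$ is at least $\delta$ from the line $za$.

Solids, liquids, surfaces and molecules without long bare straight chains are regular, with $\rho$ a few bond lengths. We write $\Lambda=\rho/\delta\geq 1$. The notation $\mathrm{poly}(\Lambda)$ means $C\Lambda^C$ for an absolute constant $C$.

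**GWL.** After $t$ iterations, GWL stores at each atom its depth-$t$ computation tree, decorated with labels and relative positions. The colour of the atom is the orbit of this tree.

## 3 Lossless Compression to Order Three

**Intuition.** An atom can send any tensor as a list of scalars, namely its components in a frame built from nearby atoms. The receiver sees the same atoms and rebuilds the frame. This fails when several frames look alike, because the receiver cannot tell which list belongs to which frame.

Frames that look alike differ by approximate symmetries of the site. We tag each list with the Wigner matrices of its frame up to order three. These tags are linearly independent unless the site has an approximate rotation axis of order at least eight. A version of the crystallographic restriction shows that some nearby atom has no such axis, and that atom can carry the message.

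**Theorem 1.** *For all $\delta,\rho$ and every feature space $W$, there is a feature space $W'$ of order at most three and dimension at most $\mathrm{poly}(\Lambda)\dim W$, together with layers*
$$\mathrm{Enc}:W\text{-fields}\to W'\text{-fields},\qquad \mathrm{Dec}:W'\text{-fields}\to W\text{-fields}$$
*with cutoffs $9\rho$ and $10\rho$, such that the following hold on every $(\delta,\rho)$-regular structure.*

1. *$\mathrm{Dec}(\mathrm{Enc}(h))=h$ for every field $h$.*
2. *Both layers are linear in the features and smooth in the positions. Their operator norms are at most $\mathrm{poly}(\Lambda)$. If $W$ has order $L$, their derivatives in the positions are at most $(1+L)\,\mathrm{poly}(\Lambda)/\rho$.*
3. *Per atom, each uses $\mathrm{poly}(\Lambda)$ applications of elements of $O(3)$ to vectors in $W$, and $\mathrm{poly}(\Lambda)\dim W$ arithmetic operations. This follows a precomputation that depends only on the geometry, involving $\mathrm{poly}(\Lambda)$ evaluations of fixed smooth functions and linear algebra on matrices of size $\mathrm{poly}(\Lambda)$.*

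Fields carry the supremum norm. The proof is in Appendix B.

### 3.1 Emulating networks of arbitrary order

**Theorem 2.** *Consider a network of any order, with $T$ layers, cutoff $r$ and width $w$, whose output has order at most three. There is a network of order at most three, with $T$ layers, cutoff $r+19\rho$ and width $\mathrm{poly}(\Lambda)\,w$, that has the same output at every atom of every $(\delta,\rho)$-regular structure. It is smooth if the original layers are smooth. Evaluating one of its layers on a structure takes one pass each of $\mathrm{Dec}$, the original layer and $\mathrm{Enc}$.*

Energies, forces and stresses all have order at most two. Outputs of order above three are recovered by one further application of Dec. Appendix C proves this theorem and the remaining results of the main text.

## 4 Consequences for the Design Space

**Overview.** We now relate the collapse to depth, and to the choice between invariant and equivariant messages.

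### 4.1 Role of depth: no additional oversquashing

Joshi et al. found that geometric information can deteriorate across layers, most visibly in a model with a single vector feature. In Theorem 2, the encoder of each layer cancels against the decoder of the next. If $J$ is the Jacobian between two hidden layers of the original network, the corresponding Jacobian of the emulation is $J'=\mathrm{Enc}\circ J\circ\mathrm{Dec}$. Conversely, $J=\mathrm{Dec}\circ J'\circ\mathrm{Enc}$. Their norms therefore agree up to $\mathrm{poly}(\Lambda)$, however many layers lie between.

**Practical Implications.** Truncation at order three does not in itself force any decay of sensitivity with depth.

### 4.2 Role of site symmetry: when lower orders suffice

The *site group* of an atom $z$ consists of the orthogonal maps about $z$ that preserve the unlabelled set of atoms within distance $\rho$. Its *type* is read from its rotation subgroup in Table 1.

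| Type $\ell$ | Rotation subgroup |
|---|---|
| 0 | $C_1$ |
| 1 | $C_2,\ C_3,\ D_2,\ D_3$ |
| 2 | $C_4,\ C_5,\ D_4,\ D_5$, tetrahedral |
| 3 | $C_6,\ C_7,\ D_6,\ D_7$, octahedral, icosahedral |

*Table 1: The finite rotation groups with no element of order eight or more.*

We say that $X_n\to X$ *locally* if the atoms converge on bounded regions.

**Proposition 3.** *Let $\mathcal C$ be a class of $(\delta,\rho)$-regular structures that is closed under isometries and local limits. Suppose that every atom is at distance less than $6\rho$ from an atom of type at most $\ell$. Then Theorems 1 and 2 hold on $\mathcal C$ with order $\ell$ in place of three, and with a constant depending on $\mathcal C$ in place of $\mathrm{poly}(\Lambda)$.*

**Practical Implications.** On such a class with no rotational site symmetry, scalars and pseudoscalars emulate every equivariant network. Once a somewhat larger cutoff is allowed, the need for non-scalar messages comes from local symmetry.

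## 5 Counterexamples on Expressivity

**Overview.** Two constructions mark the limits of Theorem 2. Both apply to networks of any depth, width and body order.

### 5.1 Slipped hexagonal crystals

**Theorem 4.** *For every cutoff $r'$, there are two periodic $(1/2,1)$-regular structures on which every network of order at most two with cutoff $r'$ gives equal features at corresponding atoms. They are distinguished by GWL with cutoff $2$, and by a network of order three with cutoff $21$.*

The structures are stacks of triangular lattices with occasional sideways slips. They differ in whether successive slips agree or alternate in direction.

### 5.2 Rings joined by a straight chain

**Proposition 5.** *For every $L$ and $r'$, there are two finite structures that GWL with cutoff $2$ distinguishes, but that have the same invariant outputs under every network of order $L$ with cutoff $r'$.*

So no fixed order suffices if arbitrarily long collinear stretches are allowed.

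## 6 Discrimination and Universality

Let $N_t(x)$ be the labelled set of atoms within $t$ hops of $x$ in the $r$-cutoff graph, with positions taken relative to $x$.

**Corollary 6.** *On $(\delta,\rho)$-regular structures, every equivariant function of $N_t(x)$ with values of order at most three is computed exactly by a network of order at most three with $t$ layers and cutoff $r+19\rho$. Its hidden width is polynomial in $t$, $f$, $r/\delta$ and $\Lambda$. In particular, this holds for the GWL colour after $t$ iterations.*

The number of layers equals the number of GWL iterations, and one network serves all system sizes. As with the hash functions of GWL, this corollary makes no continuity claim.

## 7 Conclusion

On regular structures, three is the least tensor order at which message passing can emulate all equivariant GNNs. The emulation is exact, preserves depth and has width linear in the original width.

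**Future Work.** We have not optimised the cutoff or the polynomial overhead. It is also open whether an exact emulation at order three is possible when every layer must be a sum of pairwise messages.

## A Discussion

**Related Work.** Dym & Maron (2021) proved universality at unbounded order, and Hordan et al. (2026) made the order explicit. The latter also give lower bounds on the degree of the spherical harmonics inside MACE layers. These do not conflict with our results, which constrain the exchanged features. Dym et al. (2026) ask whether high orders are needed in practice, having shown that vectors suffice for completeness with all-to-all messages. Theorem 4 shows that vectors do not suffice for local models on crystals. Cen et al. (2024) and Abbott et al. (2026) study the degeneration of equivariant features on symmetric inputs.

Several ingredients of our proofs are borrowed.

- Smoothly weighted frames built from pairs of neighbours come from Pozdnyakov & Ceriotti (2023); see also Nigam et al. (2023) and Dym et al. (2024).
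- Lippmann et al. (2025) pass tensors between local frames.
- Lemma 9 is an approximate form of the descent argument of Dolbilin (2020) for rotation axes in Delone sets, which extends a theorem of Shtogrin.
- The linear encoder is modelled on the embedding of equivariant vector bundles in trivial ones (Segal, 1968).
- Theorem 4 adapts the $k$-chains of Joshi et al. to layered sets like those of Baburin et al. (2018). Proposition 5 combines $k$-chains with rotating rings, which Hordan et al. also use.

**Limitations.** Our theorems concern expressive power and do not give a faster architecture. The compiled layers are many-body functions that still carry out the arithmetic of the original layers. The exponents in $\mathrm{poly}(\Lambda)$ are large, and two absolute constants come from a compactness argument. We make no claim about training.

## B Proof of the Compression Theorem (Section 3)

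Rescale so that $\rho=1$. Then $\delta\le1$.

### B.1 Independence of Wigner matrices

Let $E_\ell$ be the representation $V_0\oplus\dots\oplus V_\ell$ of $SO(3)$. For $g\in O(3)$, put $\bar g=\det(g)\,g$ and
$$\mathsf D_\ell(g)=E_\ell(\bar g)\oplus\det(g)E_\ell(\bar g).$$
This is a representation of order $\ell$. Write $\mathsf D=\mathsf D_3$, so that $\mathsf D(g)$ is a $32\times32$ orthogonal matrix. We normalise the trace inner product so that these matrices are unit vectors.

**Lemma 7.** *If $H\le O(3)$ is finite and its rotation subgroup $H_0$ has type at most $\ell$, then the matrices $\mathsf D_\ell(g)$, $g\in H$, are linearly independent.*

*Proof.* Adding and subtracting the two blocks splits any linear relation into one on $H_0$ and one on $H\setminus H_0$. The elements $\bar g$ with $g\in H\setminus H_0$, if there are any, form a coset of $H_0$. So it suffices to treat the matrices $E_\ell(g)$ with $g\in H_0$. By Wedderburn's theorem, these are independent if every complex irreducible representation of $H_0$ occurs in $E_\ell$. We check this for each group.

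- For $C_n$, the weights $-\ell,\dots,\ell$ give all characters when $n\le2\ell+1$.
- For $D_n$, the trivial and sign characters occur in $V_0$ and $V_1$. Every other irreducible occurs in the span of the weights $\pm m$ of $V_m$, for some $1\le m\le n/2$.
- For the tetrahedral group, $V_1$ is the three-dimensional irreducible, and $V_2$ contains both non-trivial linear characters.
- For the octahedral group, $V_0,\dots,V_3$ restrict to $A_1$, $T_1$, $E\oplus T_2$ and $A_2\oplus T_1\oplus T_2$.
- For the icosahedral group, they restrict to $1$, $3$, $5$ and $3'\oplus4$.

In each case all irreducibles appear. ∎

**Lemma 8.** *There are absolute constants $c_0\in(0,1]$ and $n_0\ge1$ such that any $g_1,\dots,g_k\in O(3)$ with $k\le1025$ satisfy at least one of the following.*

(a) *The Gram matrix of the $\mathsf D(g_i)$ is at least $c_0I$.*

(b) *Some $g_jg_i^{-1}$ with $i\ne j$ is a rotation by an angle in $[0^\circ,46^\circ)$.*

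(c) *Some word of length at most $n_0$ in the $g_i^{\pm1}$ is a rotation by an angle in $(20^\circ,46^\circ)$.*

*Proof.* Let $U_n\subseteq O(3)^k$ be the open set where the Gram matrix is strictly greater than $I/n$, or (b) holds, or (c) holds with length at most $n$. These sets increase with $n$. By compactness, it suffices to show that they cover $O(3)^k$.

If two entries coincide, (b) holds. Otherwise, let $H$ be the group they generate. If $H$ contains a rotation by an angle in $(0^\circ,45^\circ]$, some power of it has angle in $(22.5^\circ,45^\circ]$, which gives (c). If not, $H$ is discrete, hence finite, and its rotation subgroup appears in Table 1. The Gram matrix is then positive definite by Lemma 7. ∎

### B.2 Finding an atom without a high order axis

For any rotation $g$ and vectors $u,v$,
$$\|g-I\|\,|u\times v|\le|gu-u|\,|v|+|u|\,|gv-v|.\tag{1}$$
To see this, split vectors into parts parallel and perpendicular to the axis. Then $u\times v=u_\perp\times v+u_\parallel\times v_\perp$, and $|gu-u|=\|g-I\|\,|u_\perp|$.

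Set $\tau=\delta^4/400$. A *near symmetry* at an atom $z$ is an orthogonal map $g$, acting about $z$, such that $gy$ and $g^{-1}y$ lie within $\tau$ of atoms for every atom $y$ with $|y-z|\le1.2$. These atoms are unique, and we denote them by $g[y]$ and $g^{-1}[y]$.

Call $z$ a *hub* if it has a near symmetry $g$ that is a rotation by at most $46^\circ$, with $g[a]\ne a$ for some atom $a$ within $1.2$ of $z$.

**Lemma 9.** *Every atom is at distance less than $6$ from an atom that is not a hub.*

*Proof.* Suppose that $z$ is a hub, with $g$ and $a$ as in the definition. Let $\theta$ be the angle of $g$, and let $s=|a-z|\in[\delta,1.2]$. Put
$$a^\pm=g^{\pm1}[a],\qquad u^\pm=g^{\pm1}a-a.$$
Since $2\sin23^\circ<0.79$, we have $|u^\pm|\le0.79s<1$ and $|a^\pm-a|\le0.79s+\tau\le0.8s$.

Since $a^+\ne a$, we also have $|u^-|=|u^+|\ge\delta/2$. Hence $\sin\theta\ge\sin(\theta/2)\ge\delta/5$. The angle between $u^+$ and $u^-$ is $\pi-\theta$, so
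$$|u^+\times u^-|\ge\delta^3/20.$$

Suppose that $a$ is also a hub, with rotation $g'$. We claim that $g'[a^+]\ne a^+$ or $g'[a^-]\ne a^-$. Otherwise, the linear part of $g'$ moves each $u^\pm$ by at most $3\tau$, and (1) gives
$$\|g'-I\|\le120\tau/\delta^3=0.3\delta.$$
Every atom $y$ within $1.2$ of $a$ then satisfies $|g'[y]-y|\le\tau+0.36\delta<\delta$. So $g'[y]=y$ for all such $y$, contradicting the choice of $g'$.

We may therefore repeat the argument with $(a,g',a^+)$ or $(a,g',a^-)$ in place of $(z,g,a)$, for as long as we meet hubs. Step $i=0,1,\dots$ has length between $\delta$ and $1.2\cdot0.8^i$. The process thus stops at a non-hub, after a total distance of less than $6$. ∎

### B.3 Frames and their keys

A *frame* at $z$ is a triple $F=(a,b,\sigma)$, where $z,a,b$ are non-collinear atoms and $\sigma=\pm1$. Let $e_1,e_2$ be the Gram-Schmidt orthonormalisation of $a-z,\,b-z$. Let $Q_F\in O(3)$ have columns $e_1,\,e_2,\,\sigma e_1\times e_2$. An isometry with linear part $Q$ maps frames bijectively to frames, and replaces $Q_F$ by $QQ_F$.

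Let $H_F$ be the distance from $b$ to the line $za$. For $j=0,1,2$, let $\mathcal F_j$ be the set of frames at $z$ with
$$|a-z|,\ |b-z|\le1+j/10,\qquad H_F\ge\delta/2^j.$$
Regularity says that $\mathcal F_0$ is non-empty. By packing, $|\mathcal F_2|\le N:=2(1+2.4/\delta)^6$.

Fix smooth weights $\omega_F,s_F\in[0,1]$ that depend on $|a-z|$, $|b-z|$ and $H_F$, with derivatives $O(1/\delta)$. We take $\omega$ equal to $1$ on $\mathcal F_0$ and $0$ outside $\mathcal F_1$. We take $s$ equal to $1$ on $\mathcal F_1$ and $0$ outside $\mathcal F_2$.

Set $\varepsilon=\tau/(3072\,n_0)$. Let $\beta:\mathbb R^3\to[0,1]$ be a rescaling of a fixed smooth bump, equal to $1$ for $|u|\le\varepsilon$ and to $0$ for $|u|\ge2\varepsilon$. Define the voxel vector
$$B_R(u)=\big(\beta(u-p)\big)_{p\in\varepsilon\mathbb Z^3,\ |p|\le R}.$$
If $|u|\le R-\varepsilon$, some coordinate of $B_R(u)$ equals $1$. Points at least $\delta$ apart have voxel vectors with disjoint supports. The *view* from $F$ is the invariant vector
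$$\Phi_F=\Big(B_2\big(Q_F^{-1}(a-z)\big),\ B_2\big(Q_F^{-1}(b-z)\big),\ \sum_{y\in X}B_2\big(Q_F^{-1}(y-z)\big)\Big)\in[0,1]^q,$$
where $q\le\mathrm{poly}(\Lambda)$.

Put $\eta=c_0/(4N)$ and $\lambda=\log(1/\eta)$. We use the following case of Claim 1 of Rahimi & Recht (2007). For some $m=O\big(q\eta^{-2}\log(2+\lambda q/\eta)\big)$, independent Gaussian vectors $\xi_1,\dots,\xi_m$ with mean zero and covariance $2\lambda I$ define a map
$$\varphi(u)=m^{-1/2}\big(\cos\langle\xi_j,u\rangle,\ \sin\langle\xi_j,u\rangle\big)_{j\le m}$$
which, with probability at least $3/4$, satisfies
$$\Big|\langle\varphi(u),\varphi(u')\rangle-e^{-\lambda|u-u'|^2}\Big|\le\eta\qquad\text{for all }u,u'\in[0,1]^q.\tag{2}$$
By Markov's inequality, we can fix a choice that satisfies (2) and has all $|\xi_j|\le\mathrm{poly}(\Lambda)$.

The *key* of a frame is the unit vector
$$v_F=\varphi(\Phi_F)\otimes\mathsf D(Q_F).$$
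Let $K_z$ be the Gram matrix of the keys of the frames in $\mathcal F_2$.

**Lemma 10.** *If $z$ is not a hub, then $K_z\succeq(c_0/2)I$.*

*Proof.* Take $z$ as the origin. *Link* two frames $F=(a,b,\sigma)$ and $F'=(a',b',\sigma')$ in $\mathcal F_2$ if $|\Phi_F-\Phi_{F'}|<1$, and call $Q_{F'}Q_F^{-1}$ their *link map*.

A coordinate equal to $1$ in $\Phi_F$ must then be positive in $\Phi_{F'}$. Hence the link map sends every atom of norm at most $1.9$ to within $3\varepsilon$ of an atom. It also sends $a,b$ to within $3\varepsilon$ of $a',b'$. Inverses of link maps are link maps, and errors add under composition. So every product of at most $1024\,n_0$ link maps is a near symmetry.

Let $F_1,\dots,F_k$ be distinct frames that form a connected set in the link graph, with $k\le1025$. Apply Lemma 8 to $g_i=Q_{F_i}Q_{F_1}^{-1}$.

In case (b), the rotation $g=Q_{F_j}Q_{F_i}^{-1}$ is a near symmetry with $g[a_i]=a_j$ and $g[b_i]=b_j$. The frames are distinct and $\det g=1$, so $(a_i,b_i)\ne(a_j,b_j)$. This makes $z$ a hub.

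In case (c), we obtain a near symmetry $g$ that is a rotation by an angle in $(20^\circ,46^\circ)$. As $z$ is not a hub, $g[a_1]=a_1$ and $g[b_1]=b_1$. Since $|a_1\times b_1|\ge\delta^2/4$, inequality (1) gives $\|g-I\|\le10\tau/\delta^2<2\sin10^\circ$. This contradicts the bound on the angle.

So (a) holds. In particular $k\le1024$, because the matrices lie in a space of dimension $32^2$. Every component of the link graph therefore has at most $1024$ frames. Right multiplication by an orthogonal matrix preserves inner products, so on each component the matrix
$$\Gamma_{FF'}=\langle\mathsf D(Q_F),\mathsf D(Q_{F'})\rangle$$
is at least $c_0I$.

The matrix $G_{FF'}=\exp(-\lambda|\Phi_F-\Phi_{F'}|^2)$ is positive semidefinite with unit diagonal. By the Schur product theorem, the entrywise product $G\circ\Gamma$ is at least $c_0I$ on each component. Its entries between different components are at most $e^{-\lambda}=\eta$ in absolute value. By (2), $K_z$ differs entrywise by at most $2\eta$ from the block diagonal part of $G\circ\Gamma$. Hence $K_z\succeq(c_0-2N\eta)I=(c_0/2)I$. ∎

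### B.4 The encoder and decoder

*Proof of Theorem 1.* **Encoder.** For a frame $F$ at $z$, record the surrounding field in that frame:
$$f_F=\sum_{x\in X}B_8\big(Q_F^{-1}(x-z)\big)\otimes Q_F^{-1}h_x.$$
This array is unchanged when positions and features are transformed together, so its entries are scalars. Define
$$\mathrm{Enc}(h)_z=\sum_F\omega_F\,v_F\otimes f_F.$$
Only the factor $\mathsf D(Q_F)$ transforms, and it does so by left multiplication with $\mathsf D(Q)$. The result therefore has order at most three. Its dimension is at most $\mathrm{poly}(\Lambda)\dim W$, and it depends only on atoms within $9$ of $z$.

**Decoder.** At each atom $z$, put $S=\operatorname{diag}(s_F)$ and
$$M_z=SK_zS+I-S^2.$$
Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that vanishes below $c_0/4$ and equals $1$ from $c_0/2$ onwards. Let $\gamma_z=\det\vartheta(M_z)$, where $\vartheta$ acts on the eigenvalues. If $\gamma_z>0$, then $\|M_z^{-1}\|\le4/c_0$. If $z$ is not a hub, Lemma 10 gives $M_z\succeq(c_0/2)I$, so $\gamma_z=1$.

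Given a $W'$-field $c$ and an atom $z$ with $\gamma_z>0$, define
$$(u_F)_F=M_z^{-1}\big(s_F\langle v_F,c_z\rangle\big)_F,$$
where the inner product contracts the key factor. For $|x-z|\le7$, write $B=B_8(Q_F^{-1}(x-z))$, so that $|B|\geq1$. Contracting the voxel factor, set
$$R_{z,F}(x)=Q_F\langle B,u_F\rangle/|B|^2\in W.$$
Finally, fix a smooth $\alpha:[0,\infty)\to[0,1]$ equal to $1$ on $[0,6]$ and to $0$ on $[7,\infty)$. Define
$$\mathrm{Dec}(c)_x=\frac{\sum_z\alpha(|x-z|)\,\gamma_z\sum_FR_{z,F}(x)}{\sum_z\alpha(|x-z|)\,\gamma_z\sum_F\omega_F},$$
where the inner sums run over $\mathcal F_2$ at $z$. The denominator is at least $1$, by Lemma 9 and because $\mathcal F_0$ is non-empty. The formula is equivariant and depends only on atoms within $10$ of $x$.

**Exactness.** Let $c=\mathrm{Enc}(h)$ and $p=(\omega_Ff_F)_F$. Since $s=1$ on the support of $\omega$, we have $Sp=p$. Therefore
$$\big(s_F\langle v_F,c_z\rangle\big)_F=SK_zp=M_zp.$$
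So $u_F=\omega_Ff_F$ whenever $\gamma_z>0$. Distinct atoms have disjoint voxel supports, which gives $R_{z,F}(x)=\omega_Fh_x$. Hence $\mathrm{Dec}(c)_x=h_x$.

**Smoothness and cost.** Both layers are linear in the features. Adding a frame with $s_F=0$ appends a diagonal entry $1$ to $M_z$, gives $u_F=0$ and changes nothing else. Near any given structure, we may therefore use fixed finite sets of atoms and non-degenerate frames. Every operation is then smooth. This includes $\gamma_zM_z^{-1}$ extended by zero, since $\gamma_z$ vanishes near singular matrices.

All sums have at most $\mathrm{poly}(\Lambda)$ terms, and all inverses and denominators were bounded above. The weights, frames, bumps and keys have derivatives at most $\mathrm{poly}(\Lambda)$. So does $\gamma_z$, by Weyl's eigenvalue inequality. The group acts on $W$ by isometries, with derivative $O(L)$. This proves the bounds in part 2, and part 3 follows by counting terms. ∎

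## C Proofs for Sections 3.1 to 6

*Proof of Theorem 2.* Replace each hidden layer by $\mathrm{Enc}\circ\mathrm{Layer}\circ\mathrm{Dec}$, using Theorem 1 for the relevant feature spaces. Do the same for the first and last layers, omitting Dec from the first and Enc from the last. Each composite is an equivariant function of the neighbourhood of radius $9\rho+r+10\rho$, so it is a single layer. Consecutive encoders and decoders cancel. ∎

*Proof of Proposition 3.* Take $\rho=1$ and use $\mathsf D_\ell$ in place of $\mathsf D$. It suffices to find $\varepsilon\in(0,\delta/4)$ and $c_0>0$ such that every atom is within $6$ of an atom at which $\Gamma\succeq c_0I$ on each component of the link graph. The last paragraph of the proof of Lemma 10 and Section B.4 then apply.

Suppose that $\varepsilon=c_0=1/n$ fails for all large $n$, at the origin of some $X_n\in\mathcal C$. By $\delta$-separation, a subsequence converges locally to some $X\in\mathcal C$. Choose $z\in X$ of type at most $\ell$ with $|z|<6$, and atoms $z_n\to z$.

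For large $n$, some component at $z_n$ has least eigenvalue below $1/n$. It has at most $N$ frames. Along a further subsequence, they converge to distinct frames $F_1,\dots,F_k$ at $z$.

Each $g_i=Q_{F_i}Q_{F_1}^{-1}$ is a limit of products of at most $N$ link maps, whose errors tend to zero. Hence $g_i$ lies in the site group of $z$ and maps $(a_1,b_1)$ to $(a_i,b_i)$. It follows that $g_i$ determines $F_i$, so the $g_i$ are distinct. By Lemma 7, the limiting Gram matrix is positive definite. This is a contradiction. ∎

*Proof of Corollary 6.* For $j\le t$, the set $N_j(x)$ has at most $n=\lceil(1+2tr/\delta)^3\rceil$ atoms. Encode it by the moments
$$\sum_{y\in N_j(x)}\big(1,\ \text{label of }y\big)\,P(y-x),$$
where $P$ ranges over polynomials of degree at most $2n$. These moments form a feature space of dimension $O((f+1)n^3)$. The encoding is injective, since such polynomials interpolate arbitrary values on any $2n$ distinct points.

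Define a layer that recovers the sets $N_j(y)$ for $|y-x|\le r$, translates them to $x$, and encodes their union $N_{j+1}(x)$. Let it return zero on invalid inputs. This layer is equivariant. In layer $t$, apply the target function to the union instead of encoding it. Theorem 2 now gives the required network.

The GWL colour is an invariant function of $N_t(x)$, because positions determine the edges of a cutoff graph. ∎

*Proof of Theorem 4.* Let $A$ be the horizontal triangular lattice with unit spacing, and let $u$ be the centroid of a unit triangle of $A$. Fix an integer $M>2r'+1$. Give all atoms the same label, and consider structures whose $i$-th sheet is
$$A+n_iu+\tfrac32\,i\,e_3,\qquad i\in\mathbb Z.$$
For $X$, take $n_i=\lfloor i/M\rfloor$. For $X'$, take $n_i=\lfloor i/M\rfloor\bmod2$. Both structures are periodic and $(1/2,1)$-regular.

A ball of radius $r'$ sees at most one slip. A half-turn about the vertical line through an atom reverses that slip. So the neighbourhoods of atoms in sheet $i$ of $X$ and of $X'$ are equal, or differ by this half-turn.

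We show by induction on depth that features of order at most two are constant on each sheet, agree between $X$ and $X'$, and are fixed by all rotations about $e_3$. Constancy follows from translation symmetry. Both structures have a three-fold vertical axis through every atom. A tensor of order at most two that is fixed by a $120^\circ$ rotation has only components of weight zero, so it is fixed by every rotation about that axis. By induction, the neighbourhoods together with their features are equal or differ by the half-turn. Equivariance and axial invariance then make the new features equal.

Both cutoff graphs at radius $2$ are connected. All pairs at unit distance are horizontal, so a congruence between large neighbourhoods must preserve the horizontal plane. The horizontal projection of $X$ contains an equilateral triangle of side $1/\sqrt3$. The projection of $X'$ is a honeycomb, which contains none.

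The presence of such a triangle is therefore an invariant of $N_t(x)$ that separates the structures for large $t$. GWL detects it, since summing relative positions along its tree recovers $N_t(x)$. Corollary 6 supplies the network of order three. ∎

*Proof of Proposition 5.* Take the atoms $je_3$ for $0\le j\le M$, where $M>2r'$ is an integer. Add horizontal regular $(L+3)$-gons of radius $1$ centred at both ends. Let $X_\theta$ be the structure with the upper polygon rotated by $\theta$.

By symmetry, features of order at most $L$ on the chain are fixed by all rotations about $e_3$. No atom sees both polygons. By induction on depth, the features on the upper polygon rotate with $\theta$, and all other features are independent of $\theta$. Invariant outputs therefore do not depend on $\theta$.

The distance between a chosen atom of each polygon is a non-constant continuous function of $\theta$. For some $\theta$, it is thus not a distance occurring in $X_0$. Both cutoff graphs at radius $2$ are connected, so GWL distinguishes $X_\theta$ from $X_0$. ∎
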